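\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Ltwo{{\mathbb L_2}}
\def\wass{{\sf W}}
\def\law{\mathcal L}
\def\rmd{\,{\rm d}}
\def\op{{\rm op}}
\def\NN{{\sf N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Below Logarithmic Depth in Score-Based Sampling:\\ Second-Order Acceleration and the Optimal Number of Parallel Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On parallel hardware, the cost of a score-based sampler is the number of rounds of score evaluations that must follow one another. For smooth and strongly log-concave data in dimension $d$, Picard iteration needs order $\log d/\log\log d$ rounds. We show that higher-order information about the log density saves a power of $\log d$, and we determine how much can be saved. First, local linearization around an extrapolated path reaches Wasserstein-2 error $\varepsilon$ in $\mathcal O(\log^{2/3}(d/\varepsilon))$ rounds, with polylogarithmically many score and Hessian evaluations of inverse-polynomial accuracy. The proof rests on a new bound for high time derivatives of the probability flow. Second, when the batch size and the precision may be quasi-polynomial, the optimal number of rounds is $\Theta\big(\sqrt{\log d/\log\log d}\,\big)$. The lower bound holds for all samplers, including those that use Hessians.
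\end{abstract}

\section{Introduction}

\textit{Diffusion models} generate data by integrating a differential equation whose drift is a learned score~\cite{Song}. Each evaluation usually waits for the previous one, so the length of this chain determines the time needed to produce a sample.

Yu and Yu~\cite{YY} asked how the discretization, and access to the Hessian of the log density, affect this cost in Wasserstein distance. For smooth and strongly log-concave data they bound the number of steps by $\widetilde{\mathcal O}(d/\varepsilon^2)$ for four first-order schemes. Under further smoothness assumptions they obtain $\widetilde{\mathcal O}(d/\varepsilon)$ for a scheme based on local linearization~\cite{Shoji}. They point to parallel computation as the advantage of midpoint randomization, and they leave deterministic samplers for future work.

Parallel samplers with guarantees mostly rely on Picard iteration~\cite{Shih,ACV,GCC,CRYR}. They use polylogarithmically many rounds, and nearly logarithmically many in~\cite{ZS}. Picard iteration cannot go much further. For an isotropic Gaussian target its $r$-th iterate is a truncated exponential series, with error about $\sqrt d\,c^r/r!$, so it needs order $\log d/\log\log d$ rounds.

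Local linearization is a Newton step for the path. In optimization, Newton's method replaces a logarithm by a double logarithm, and one may hope for the same here. The obstacle is that a first guess lies at distance of order $\sqrt d$ from the true path, far outside the region of quadratic convergence. We show that a power of $\log d$ can still be saved, and that a double logarithm is impossible. Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:SO} gives a local linearization sampler for the probability flow that uses $\mathcal O(\log^{2/3}(d/\varepsilon))$ rounds and $\mathcal O(\log^{8/3}(d/\varepsilon))$ evaluations in total. It needs no bound on third derivatives or time derivatives. Its main ingredient is the regularity estimate of Theorem~\ref{thm:reg}.
\item Theorems~\ref{thm:HO} and~\ref{thm:LB} show that with quasi-polynomial batch size and precision, the optimal number of rounds is $\Theta(\sqrt{\log d/\log\log d})$.
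\end{itemize}
To our knowledge these are the first samplers for this class with $(\log d)^{1-\Omega(1)}$ rounds. For polylogarithmic or polynomial batches we do not close the gap between the exponents $1/2$ and $2/3$.

\medskip
\noindent\textbf{More Related Work.}
Sequential samplers with polylogarithmic dependence on $1/\varepsilon$ are given in~\cite{CCDR,GCS}. They allow more general data and larger score errors than we do, but on our class their bounds are polynomial in $d$. With exact gradients of a well-conditioned potential, $d^{o(1)}$ queries suffice~\cite{OAI}. Lower bounds for diffusion sampling of general distributions appear in~\cite{XP,KW}, and lower bounds for parallel log-concave sampling without smoothed scores in~\cite{Dog}. Newton's method on whole trajectories is an established computational device; see~\cite{Gon}.

We borrow several tools. Collocation was used for sampling in~\cite{LSV,GCS,WH}. The forward--backward martingale decomposition is due to Lyons and Zheng~\cite{LZ}, and our matrix martingale bound is a version of the noncommutative Khintchine inequality~\cite{LP}. Bounding cumulants by applying the Poincar\'e inequality to Appell polynomials is a known device from the study of log-concave measures. Theorem~\ref{thm:HO} combines successive conditioning~\cite{Eldan,Wain}, polynomial score regression~\cite{GKL} and monotonicity of the parabolic frequency~\cite{Poon,KP}. Revealing one hidden block per round is the standard pattern of parallel lower bounds, going back to Nemirovski~\cite{Nem}.

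\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:setting} describes the model. Section~\ref{sec:SO} presents the second-order sampler, Section~\ref{sec:opt} the matching bounds, and Section~\ref{sec:disc} the remaining questions. The Appendix contains the proofs.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|X\|_{\mathbb L_q}=(\E\|X\|^q)^{1/q}$. The law of $X$ is $\law(X)$, the Wasserstein-2 distance is $\wass_2$, and $\gamma=\mathcal N(0,I_d)$. Constants $c,C>0$ may change between lines. They, and the constants in $\mathcal O(\cdot)$, depend only on the parameter $\kappa$ below.

\section{Background and Our Setting}\label{sec:setting}

\textbf{Framework.}\quad
As in~\cite{YY}, the forward process is $\rmd X_t=-\frac12X_t\rmd t+\rmd B_t$ with $X_0\sim p_0$. Let $p_t$ be the density of $X_t$, and put
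\[
s_t=\nabla\log p_t,\qquad H_t=\nabla^2\log p_t,\qquad v_t(x)=-\tfrac12\big(x+s_t(x)\big).
\]
The probability flow $\dot x(t)=v_t(x(t))$ carries each $p_t$ to the others~\cite{Song}. We call a solution with $x(t)\sim p_t$ the \emph{exact path}.

\begin{assumption}\label{asm:data}
For some $\kappa\geqslant1$, the density $p_0$ is $\kappa^{-1}$-strongly log-concave, $\nabla\log p_0$ is $\kappa$-Lipschitz, and $\|\E X_0\|\leqslant\kappa\sqrt d$.
\end{assumption}

\noindent\textbf{Parallel Queries.}\quad
A query is a pair $(t,x)$ with $t>0$. It returns estimates $s_*(t,x)$ and $H_*(t,x)$ of $s_t(x)$ and $H_t(x)$. A \emph{round} is a batch of queries chosen from the answers of earlier rounds and from internal randomness. Computation between rounds is not charged. Following~\cite{YY}, we measure estimation errors at the points that the sampler visits.

\begin{assumption}\label{asm:err}
At each query $(t,\vartheta)$ of the sampler, both $\|s_*(t,\vartheta)-s_t(\vartheta)\|$ and $\|H_*(t,\vartheta)-H_t(\vartheta)\|_\op$ have $\Ltwo$ norm at most $\varepsilon_{sc}$.
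\end{assumption}

This holds in particular for uniformly accurate estimates. We set $v_*=-\frac12(x+s_*)$ and $A_*=-\frac12(I_d+H_*)$. For a target accuracy $\varepsilon\in(0,1/2]$, we fix
\[
P=\lceil C_0\log(d/\varepsilon)\rceil,\qquad T=60P,
\]
where $C_0=C_0(\kappa)$ is sufficiently large.

\section{Second-order Acceleration in Parallel}\label{sec:SO}

\subsection{Regularity of the Probability Flow}
Our sampler guesses the next piece of the path by extrapolating the previous piece. The guess must have inverse-polynomial error, so we use polynomials of degree about $P$, and we need to know how far they can be extrapolated. Define
\[
\varpi(t)=\min(t,1),\qquad \Lambda(t)=t+\log\frac1{\varpi(t)},\qquad
\varsigma(t)^2=\frac{(\log P)^{-2}+(\Lambda(t)-\log P)_+}{P}.
\]
Here $\varpi(t)$ is the natural time scale near $t$, and $e^{-\Lambda(t)}$ measures the nonlinearity of the flow over that scale. Note that $\Lambda\geqslant1$ and $\varsigma^2\leqslant\Lambda/P$.

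\begin{theorem}\label{thm:reg}
Suppose that Assumption~\ref{asm:data} holds. There is $c\in(0,1/16]$ such that, with $R(t)=c\,\varpi(t)\varsigma(t)$, the exact path satisfies
\[
\frac1{P!}\Big\|\frac{{\rm d}^P}{{\rm d}t^P}x(t)\Big\|_{\Ltwo}\leqslant C\sqrt d\;R(t)^{-P},\qquad \tfrac12e^{-P}\leqslant t\leqslant T.
\]
\end{theorem}

At moderate noise levels the radius $R(t)$ is about $P^{-1/2}$. The exponent is essential, since a radius of order $1/P$ would lead back to logarithmically many rounds.

\subsection{Local Linearization around an Extrapolated Path}
Set $t_0=T$ and $t_{n+1}=t_n-e^{-40}R(t_n)$, and stop at the first $t_N\leqslant e^{-P}$. Call $I_n=[t_{n+1},t_n]$ a \emph{cell}. Let $\Pi$ denote polynomial interpolation at the $P-1$ Chebyshev nodes of each cell. On a union of cells $[t_b,t_a]$ with starting value $y$, one \emph{Picard round} replaces a path $Y$ by
\[
t\longmapsto y-\int_t^{t_a}\Pi\big[v_*(\cdot,Y)\big](r)\rmd r .
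\]
Picard iteration starts from the constant path $y$. A cell is \emph{central} if it meets $[e^{-P^{1/3}},P^{1/3}]$.

\medskip
\textbf{Step 1}~~Draw $\xi\sim\gamma$. On the cells preceding the central ones, run $\lceil64P^{2/3}\rceil$ Picard rounds with starting value $\xi$.

\medskip
\textbf{Step 2}~~Treat the central cells in turn. Extend the polynomial $Y|_{I_{n-1}}$ to $I_n$ and call the extension $\bar Y$. In one round, query $(t,\bar Y(t))$ at the nodes of $I_n$. Define $Y$ on $I_n$ by the linear equation
\begin{equation}\label{eq:newton}
Y(t)=Y(t_n)-\int_t^{t_n}\Pi\big[v_*(\cdot,\bar Y)+A_*(\cdot,\bar Y)(Y-\bar Y)\big](r)\rmd r .
\end{equation}
If this equation is singular, stop and output $0$.

\medskip
\textbf{Step 3}~~On the remaining cells, run $\lceil64P^{2/3}\rceil$ Picard rounds from the current value. Output the projection $\vartheta^{\sf SO}$ of $Y(t_N)$ onto the centered ball of radius $e^{P/8}$.

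\begin{theorem}\label{thm:SO}
Suppose that Assumptions~\ref{asm:data} and~\ref{asm:err} hold with $\varepsilon_{sc}\leqslant e^{-30P}$. Then
\[
\wass_2(\law(\vartheta^{\sf SO}),p_0)\leqslant\varepsilon .
\]
The sampler uses $\mathcal O(P^{2/3})$ rounds, $\mathcal O(P^{8/3})$ score evaluations and $\mathcal O(P^{5/3})$ Hessian evaluations.
\end{theorem}

The required accuracy is a fixed power of $\varepsilon/d$, and the number of arithmetic operations is polynomial. The exponent comes from balancing two costs. Linearization crosses the region $\{\Lambda\leqslant\Lambda_0\}$ in about $\sqrt{P\Lambda_0}$ rounds. Outside it, Picard iteration contracts by about $e^{-\Lambda_0}$ and needs $P/\Lambda_0$ rounds. We take $\Lambda_0=P^{1/3}$.

\section{The Optimal Number of Rounds}\label{sec:opt}

\subsection{Acceleration with Higher-order Information}
With quasi-polynomially many queries, finite differences yield all derivatives of the score of polylogarithmic order at one point. We show that these suffice to lower the noise variance by a factor $P$ in a single round.

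\begin{theorem}\label{thm:HO}
There are a constant $A_0$ and a sampler with the following properties. It uses $\mathcal O(\sqrt{P/\log P})$ rounds, each with at most $\exp(P^{A_0})$ score queries. Under Assumptions~\ref{asm:data} and~\ref{asm:err} with $\varepsilon_{sc}\leqslant\exp(-P^{A_0})$, its output $\vartheta$ satisfies $\wass_2(\law(\vartheta),p_0)\leqslant\varepsilon$.
\end{theorem}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:LB}
Fix $\kappa>1$ and $A\geqslant1$, and let $d$ be sufficiently large. Consider any sampler that makes at most $e^{\sqrt d}$ queries in each of at most
\[
\frac17\sqrt{\frac{\log d}{(A+1)\log\log d}}
\]
rounds. There are a density $p_0$ satisfying Assumption~\ref{asm:data} and fixed estimates $s_*,H_*$, with error at most $\exp(-\log^Ad)$ at every $(t,x)$, for which the output $\vartheta$ satisfies
\[
\wass_2(\law(\vartheta),p_0)\geqslant d^{1/3}\qquad\text{and}\qquad{\sf TV}(\law(\vartheta),p_0)\geqslant0.99 .
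\]
\end{theorem}

\begin{corollary}
Fix $\kappa>1$, $\varepsilon\in(0,1/2]$ and $A>\max(A_0,1)$. With $\exp(\log^Ad)$ queries per round and estimation error $\exp(-\log^Ad)$, the number of rounds needed to reach $\wass_2$ error $\varepsilon$ for all targets satisfying Assumption~\ref{asm:data} is
\[
\Theta\Big(\sqrt{\log d/\log\log d}\Big)\qquad\text{as }d\to\infty .
\]
\end{corollary}

The hard target oscillates at a sequence of increasing frequencies, each with hidden signs. Large noise averages an oscillation out. At small noise, it is switched off unless the query is correlated with the signs of the previous one.

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:LB} also covers small batches and inverse-polynomial errors. In that regime the optimal power of $\log d$ lies in $[1/2,2/3]$, and we do not know its value. A Hessian can be replaced by $d+1$ sufficiently accurate score queries in the same round. We have not proved that Hessians are necessary when batches are much smaller than $d$.

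Our upper bounds need very accurate estimates at the sampler's own queries. A small score-matching loss does not imply this, because Picard iterates need not be typical for $p_t$. The constants and their dependence on $\kappa$ have not been optimized, and we make no claim about practical running times.

\appendix

\section{Proof of Section~\ref{sec:SO}}

Norms of functions at time $t$ are taken under $p_t$. A gradient appends a last index to a tensor. Define
\[
D=\partial_t+v_t\cdot\nabla,\qquad \dv F=\sum_l(\partial_l+s_{t,l})F_{\cdots l},\qquad L=\dv\nabla ,
\]
so that $L$ is self-adjoint on $\Ltwo(p_t)$. For $r\leqslant t$, let $U_{t,r}f(x)=\E[f(X_r)\mid X_t=x]$. The forward process has space-time generator $D+\frac12L$. Its reversal has drift $\frac12x+s_t(x)$, so It\^o's formula gives
\begin{equation}\label{eq:duh}
f(t)-U_{t,r}f(r)=\int_r^tU_{t,\rho}\big(D-\tfrac12L\big)f(\rho)\rmd\rho .
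\end{equation}
Call a function \emph{tame} if it is smooth and all its derivatives grow at most polynomially in $x$, locally uniformly in time. By the next lemma, the functions that we differentiate are tame. This justifies our integrations by parts. Lemmas~\ref{lem:space}--\ref{lem:bern} are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:space}
Under Assumption~\ref{asm:data}, the following hold for $t>0$.
\begin{enumerate}
\item[(1)] $\kappa^{-1}I_d\preccurlyeq-H_t\preccurlyeq\kappa I_d$ and $\|\nabla v_t\|_\op\leqslant Ce^{-t}$. Moreover, $\|s_t(x)\|\leqslant\kappa\|x\|+C\sqrt d$ and $\|X_t\|_{\mathbb L_q}\leqslant C\sqrt{d+q}$.
\item[(2)] For $j\geqslant1$ and unit $w$, we have $\|\nabla^j\langle w,s_t\rangle\|\leqslant(4j/\varpi(t))^j$ everywhere. The same holds for $v_t$.
\item[(3)] Let $n\geqslant P$ and $\Gamma\geqslant16n^2/\varpi(t)$, and put $\NN_t(g)=\max_{0\leqslant i\leqslant2n}\Gamma^{-i}\|\nabla^ig\|_{\Ltwo}$. Then $\|L^ng\|_{\Ltwo}\leqslant\Gamma^{3n}\NN_t(g)$ for tame $g$.
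\end{enumerate}
\end{lemma}

For a random matrix $A$ with $d$ rows, let
\[
[A]_q=\big(d^{-1}\,\E\Tr(AA^\top)^{q/2}\big)^{1/q}.
\]
This norm is nondecreasing in $q$ and satisfies H\"older's inequality for products of $d\times d$ matrices. For a tensor $F$ with three indices, let $F_{(i)}$ be the $d\times d^2$ matrix whose rows are labeled by the $i$-th index. Set
\[
[F]_q=\max_{i\leqslant3}[F_{(i)}]_q,\qquad [F]'_q=\max_{i\leqslant2}[F_{(i)}]_q .
\]

\begin{lemma}\label{lem:holder}
Let $q\geqslant2$ and $1/q=1/q_1+1/q_2+1/q_3$. For random $d\times d$ matrices $A,B$,
\[
[(A\otimes B\otimes I_d)F]_q\leqslant[A]_{q_1}[B]_{q_2}[F]_{q_3}.
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $q\geqslant2$, $r>0$ and $\tau=t-r\in(0,1]$. For tame matrix fields $f$ and three-index fields $F$,
\begin{gather}
[\nabla U_{t,r}f]'_q\leqslant C\tau^{-1/2}[f]_q,\qquad
[\nabla e^{\tau L}f]'_q\leqslant\min\big\{\tau^{-1/2}[f]_q,\ [\nabla f]'_q\big\},\label{eq:grad}\\
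\Big[\int_r^tU_{t,\rho}\dv F(\rho)\rmd\rho\Big]_q\leqslant C\sqrt{q\tau}\,\sup_{r\leqslant\rho\leqslant t}[F(\rho)]'_q .\label{eq:div}
\end{gather}
In $e^{\tau L}$, the operator $L$ is frozen at one time.
\end{lemma}

Let $b_k=D^kx/k!$ be the Taylor coefficients of the flow, and let $u_k=\nabla b_k$. In particular $b_1=v$. Commuting $\nabla$ with $D$ gives
\begin{equation}\label{eq:time}
ku_k=Du_{k-1}+u_{k-1}u_1 .
\end{equation}

\begin{lemma}\label{lem:bern}
For $1\leqslant k\leqslant P$, $2\leqslant q\leqslant2P$ and $t\geqslant e^{-2P}$,
\[
[Lu_k]_q\leqslant\Omega\,[u_k]_q+e^{-P^3},\qquad\text{where }\Omega=(P/\varpi(t))^C .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:reg}}

\noindent\textbf{A parabolic equation for the coefficients.}
Let $\Phi_h$ be the flow from time $t$ to $t+h$, and let $J=\nabla\Phi_h$. Their Taylor series in $h$ are $x+\sum_{k\geqslant1}h^kb_k$ and $I_d+\sum_{k\geqslant1}h^ku_k$. For a test function $\varphi$ we have $(\nabla\varphi)\circ\Phi_h=J^{-\top}\nabla(\varphi\circ\Phi_h)$. Take expectations under $p_t$, and integrate by parts under $p_{t+h}$ on the left and under $p_t$ on the right. This gives $s_{t+h}\circ\Phi_h=\dv J^{-\top}$, hence
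\begin{equation}\label{eq:lag}
\partial_h\Phi_h=-\tfrac12\big(\Phi_h+\dv J^{-\top}\big).
\end{equation}
Since $\nabla v$ is symmetric, so is $J^\top\partial_hJ$. The coefficient of $h^{k-1}$ in this symmetry relation gives
\[
u_k^\top-u_k=\sum_{j=1}^{k-1}\frac{2j-k}{k}\,u_{k-j}^\top u_j .
\]
Therefore the coefficient of $h^k$ in~\eqref{eq:lag} reads $Db_k=\frac12Lb_k-\frac12b_k+\dv Q_k$, where
\[
Q_k=\frac12\sum_{j=1}^{k-1}\frac{2j-k}{k}\,u_{k-j}^\top u_j-\frac12\sum_{m\geqslant2}(-1)^m\sum_{k_1+\dots+k_m=k}u_{k_1}^\top\cdots u_{k_m}^\top
\]
and all $k_i\geqslant1$. Only $u_1,\dots,u_{k-1}$ occur in $Q_k$. Differentiating, and using $u_1=-\frac12(I_d+H)$, we obtain
\begin{equation}\label{eq:par}
\big(D-\tfrac12L\big)u_k=(u_k+Q_k)H+\dv F_k,\qquad (F_k)_{ijl}=\partial_j(Q_k)_{il}.
\end{equation}

\medskip
\noindent\textbf{Weighted norms.}
Fix the time $\bar t$ at which the bound is to be proved, and write $\varpi,\Lambda,\varsigma$ for the values at $\bar t$. For $t\in(\bar t-\varpi/2,\bar t\,]$ let $\theta=t-\bar t+\varpi/2$. For $1\leqslant k\leqslant P$ put $q_k=2P/k$ and
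\[
n_k=\sup_t\theta^k\Big([u_k]_{q_k}+\sqrt{\theta/k}\,[\nabla u_k]_{q_k}\Big),\qquad
z_k=\sum_{m\geqslant2}m\sum_{k_1+\dots+k_m=k}n_{k_1}\cdots n_{k_m}.
\]
Let also $n_k^0=\sup_t\theta^k[u_k]_{q_k}$. These quantities are finite, and $n_1^0\leqslant Ce^{-\Lambda}$ by Lemma~\ref{lem:space}(1).

The exponents satisfy $\sum_i1/q_{k_i}=1/q_k$. The norm $[\cdot]_q$ of a tensor is invariant under permutations of its indices. Hence the product rule and Lemma~\ref{lem:holder} give
\[
[Q_k]_{q_k}\leqslant z_k\theta^{-k},\qquad [F_k]_{q_k}\leqslant z_k\theta^{-k}\sqrt{k/\theta}.
\]
Fix $t$ and $k$, and write $q=q_k$ and $\tau=\theta/(4\kappa k)$. On $[t-\tau,t]$ the weights $\theta^{-k}$ and $\theta^{-k-1/2}$ vary by at most a factor $2$. For $[r,r']\subset[t-\tau,t]$ define $w_{r,r'}=u_k(r')-U_{r',r}u_k(r)$. By~\eqref{eq:duh}, \eqref{eq:par} and~\eqref{eq:div},
\begin{equation}\label{eq:w}
\theta^k[w_{r,r'}]_q\leqslant2\kappa(r'-r)\,n_k^0+C\sqrt{q(r'-r)/\tau}\;z_k .
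\end{equation}

\medskip
\noindent\textbf{Upper bound for $u_k$.}
Let $k\geqslant2$. Equations~\eqref{eq:time} and~\eqref{eq:duh} yield
\[
k\int_{t-\tau}^tU_{t,r}u_k\rmd r=u_{k-1}(t)-U_{t,t-\tau}u_{k-1}(t-\tau)+\int_{t-\tau}^tU_{t,r}\Big(\tfrac12\dv\nabla u_{k-1}+u_{k-1}u_1\Big)\rmd r .
\]
By~\eqref{eq:div} and $q\leqslant q_{k-1}$, the right side has norm at most $C\sqrt q\,n_{k-1}\theta^{1-k}$. Now average $u_k(t)=U_{t,r}u_k(r)+w_{r,t}$ over $r\in[t-\tau,t]$ and take the supremum over $t$. Since $k\tau=\theta/(4\kappa)$ and $2\kappa\tau\leqslant1/4$, the term $n_k^0$ in~\eqref{eq:w} can be absorbed. Thus
\begin{equation}\label{eq:value}
n_k^0\leqslant C\sqrt q\,(n_{k-1}+z_k).
\end{equation}

\medskip
\noindent\textbf{Upper bound for $\nabla u_k$.}
Let $k\geqslant1$ and $\tau_j=2^{-j}\tau$. Let $m\geqslant0$ be the least integer with $\tau_m\leqslant\Omega^{-2}$, so that $m\leqslant C(\log P+\Lambda)$. We have the telescoping identity
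\[
u_k(t)=U_{t,t-\tau}u_k(t-\tau)+\sum_{j=1}^mU_{t,t-\tau_j}\,w_{t-2\tau_j,\,t-\tau_j}+w_{t-\tau_m,\,t}.
\]
Apply $\nabla e^{\tau_mL}$, with $L$ frozen at time $t$. In~\eqref{eq:grad}, use the smoothing of $e^{\tau_mL}$ for the last term and the smoothing of $U$ for the others. Together with~\eqref{eq:w} this gives
\[
\theta^k\sqrt\tau\,[\nabla e^{\tau_mL}u_k]'_q\leqslant Cn_k^0+C(m+1)\sqrt q\,z_k .
\]
Moreover, $e^{\tau_mL}u_k-u_k=\int_0^{\tau_m}e^{rL}Lu_k\rmd r$. Hence~\eqref{eq:grad} and Lemma~\ref{lem:bern} give
\[
[\nabla(e^{\tau_mL}u_k-u_k)]'_q\leqslant2\sqrt{\tau_m}\,[Lu_k]_q\leqslant2[u_k]_q+2e^{-P^3}.
\]
The tensor $\nabla u_k=\nabla^2b_k$ is symmetric in its last two indices, so $[\nabla u_k]_q=[\nabla u_k]'_q$. Combining these bounds with~\eqref{eq:value}, we find $n_1\leqslant Ce^{-\Lambda}$ and
\begin{equation}\label{eq:rec}
n_k\leqslant C\sqrt{P/k}\;n_{k-1}+C\sqrt P\,(\log P+\Lambda)\,z_k+Ce^{-P^3},\qquad 2\leqslant k\leqslant P .
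\end{equation}

\medskip
\noindent\textbf{Solving the recursion.}
Let $h=2c\varsigma$, which is at most $1$ because $\varsigma\leqslant8$. Put $S_K=\sum_{k\leqslant K}n_kh^k$. If $S_{K-1}\leqslant1/2$, then $\sum_{k\leqslant K}z_kh^k\leqslant6S_{K-1}^2$.

Suppose first that $\Lambda\leqslant\log P$, so $h=2c/(\sqrt P\log P)$. Summing~\eqref{eq:rec} gives
\[
S_K\leqslant Ch+C\sqrt P\,h\,S_{K-1}+C\sqrt P\log P\;S_{K-1}^2 .
\]
For small $c$, induction yields $S_K\leqslant2Ch\leqslant1/2$.

Suppose next that $\Lambda>\log P$. For small $c$ we have $C\sqrt{P/k}\,h\leqslant\frac12\sqrt{\Lambda/(4k)}$. A product of these factors over $j$ consecutive values of $k$ is at most $2^{-j}\sqrt{(\Lambda/4)^j/j!}\leqslant2^{-j}e^{\Lambda/8}$. Unrolling the first term of~\eqref{eq:rec} and summing gives
\[
S_K\leqslant Ce^{\Lambda/8}\big(e^{-\Lambda}+\sqrt P\,\Lambda\,S_{K-1}^2\big).
\]
Here $\sqrt P\,\Lambda e^{-3\Lambda/4}\leqslant\Lambda e^{-\Lambda/4}$, which is small for large $P$. Induction yields $S_K\leqslant2Ce^{-7\Lambda/8}\leqslant1/2$.

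In both cases $n_P\leqslant h^{-P}$. Taking $t=\bar t$ and $q_P=2$, we get $\|\nabla b_P\|_{\Ltwo}\leqslant\sqrt d\,R(\bar t)^{-P}$. The law $p_{\bar t}$ has Poincar\'e constant at most $\kappa$, and $\E b_P=(-\frac12)^P\,\E X_{\bar t}/P!$ has norm at most $\kappa\sqrt d$. Since $R\leqslant1$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:SO}}

\noindent\textbf{Counting rounds.}
From $|\Lambda'|\leqslant1/\varpi$ we get $\varpi|\varsigma'|\leqslant\log P/\sqrt P\leqslant1$. Hence $R$ is $1$-Lipschitz and $R\leqslant\varpi$. In particular, $t_N\geqslant e^{-P}/2$, and the lengths of consecutive cells differ by a factor of at most $2$. Substitute $y=t$ for $t\geqslant1$ and $y=\log(1/t)$ for $t\leqslant1$, and use $\Lambda\geqslant y$. The number of cells meeting $[e^{-M},M]$ is then at most
\[
C+C\sqrt P\int_0^M\frac{\rmd y}{\sqrt{(\log P)^{-2}+(y-\log P)_+}}\leqslant C\sqrt P\,\big(\log^2P+\sqrt M\big).
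\]
There are thus $\mathcal O(P^{2/3})$ central cells and $\mathcal O(P)$ cells in all. This proves the stated counts.

\medskip
\noindent\textbf{A good event.}
Put $\delta=e^{-20P}$. Since $\wass_2(p_T,\gamma)\leqslant Ce^{-T/2}\sqrt d$, we can couple $\xi$ with the exact path so that $\|\xi-x(T)\|_{\Ltwo}\leqslant e^{-29P}$. Lemma~\ref{lem:space}(1) gives $\|\sup_{t_N\leqslant t\leqslant T}\|x(t)\|\,\|_{\Ltwo}\leqslant e^P$.

Let $\pi_n$ be the Taylor polynomial of $x$ of degree $P-1$ at $t_n$. The length of $I_{n-1}\cup I_n$ (with $I_{-1}=\emptyset$) is at most $3e^{-40}$ times the minimum of $R$ on it, and this minimum is at least $e^{-2P}$. The integral form of the remainder and Theorem~\ref{thm:reg} give
\[
\Big\|\sup_{I_{n-1}\cup I_n}\big(\|x-\pi_n\|+\|\dot x-\dot\pi_n\|\big)\Big\|_{\Ltwo}\leqslant C\sqrt d\,P^2e^{2P}(3e^{-40})^{P-1}\leqslant e^{-30P}.
\]
By Markov's inequality, there is an event $\mathcal G$ of probability at least $1-e^{-17P}$ on which $\sup_t\|x(t)\|\leqslant e^{10P}$, and on which $\|\xi-x(T)\|$, all these remainders and all estimation errors are at most $\delta$. We work on $\mathcal G$. Chebyshev interpolation has norm at most $C\log P$ in the supremum norm, so $\|\dot x-\Pi\dot x\|\leqslant C\delta\log P$.

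\medskip
\noindent\textbf{Picard rounds.}
On a union of cells $[t_b,t_a]$, let $\Delta=\|y-x(t_a)\|\leqslant1$. Let $E_m$ be the largest error after $m$ rounds. Then $E_0\leqslant3e^{10P}$, and Lemma~\ref{lem:space}(1) gives
\[
E_{m+1}\leqslant\Delta+CT\delta\log P+\varrho E_m,\qquad \varrho=C\log P\int_{t_b}^{t_a}e^{-t}\rmd t .
\]
Consequently,
\begin{equation}\label{eq:picard}
E_m\leqslant2\Delta+P^3\delta\qquad\text{if }\varrho\leqslant\tfrac12\text{ and }m\geqslant\frac{32P}{\log(1/\varrho)}.
\end{equation}
In Steps 1 and 3 we have $\varrho\leqslant\exp(-P^{1/3}/2)$, so enough rounds are performed.

\medskip
\noindent\textbf{Linearization rounds.}
Let $e_n=\sup_{I_n}\|Y-x\|$, and suppose that $e_{n-1}\leqslant e^P\delta$. By Chebyshev's growth bound, a polynomial of degree below $P$ that is bounded by $1$ on $[-1,1]$ is bounded by $10^P$ on $[-5,5]$. Applying this to $\bar Y-\pi_n$ gives
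\[
\bar e:=\sup_{I_n}\|\bar Y-x\|\leqslant10^P(e_{n-1}+\delta)+\delta\leqslant e^{-16P}.
\]
On a central cell, Lemma~\ref{lem:space}(2) shows that $\nabla v_t$ is $e^P$-Lipschitz in operator norm. Hence at each node,
\[
\|v(x)-v_*(\bar Y)-A_*(\bar Y)(Y-\bar Y)\|\leqslant e^P\bar e^2+\delta+\delta\bar e+C\|Y-x\|\leqslant3\delta+C\|Y-x\| .
\]
Central cells have length $\mathcal O(P^{-1/3})$. So~\eqref{eq:newton} is a fixed-point equation for a contraction, it has a unique solution, and $e_n\leqslant2e_{n-1}+\delta$.

Step 1 ends with error at most $2P^3\delta$, and there are $\mathcal O(P^{2/3})$ central cells. Therefore $e_n\leqslant e^P\delta$ persists throughout Step 2. By~\eqref{eq:picard}, $\|Y(t_N)-x(t_N)\|\leqslant e^{-18P}$ on $\mathcal G$.

\medskip
\noindent\textbf{Conclusion.}
The projection is $1$-Lipschitz, and it moves $x(t_N)$ by at most $e^{-P/8}\|x(t_N)\|^2$. Also $\wass_2(p_{t_N},p_0)\leqslant C\sqrt{dt_N}$. Thus
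\begin{equation}\label{eq:final}
\wass_2(\law(\vartheta^{\sf SO}),p_0)\leqslant e^{-18P}+2e^{P/8}\sqrt{\mathbb P(\mathcal G^c)}+Cde^{-P/8}\leqslant\varepsilon .
\end{equation}
The last inequality needs only $\mathbb P(\mathcal G^c)\leqslant e^{-P}$.\qed

\section{Proof of Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:HO}}
We first show that the score is close to a polynomial of polylogarithmic degree. Let $K=P^{12}$, and let $\mathcal P_K$ be the space of polynomials on $\R^d$ of degree at most $K$.

\begin{proposition}\label{prop:poly}
Suppose that Assumption~\ref{asm:data} holds and $t\geqslant1/(2P)$. The following two claims hold.
\begin{enumerate}
\item[\textbf{(1)}] If $f\perp\mathcal P_K$ in $\Ltwo(p_t)$ and $0<\tau\leqslant1$, then $\|U_{t+\tau,t}f\|_{\Ltwo}\leqslant e^{-c\tau K/P}\|f\|_{\Ltwo}$.
\item[\textbf{(2)}] Each coordinate of $s_t$ lies within $e^{-3P}$ of $\mathcal P_K$ in $\Ltwo(p_t)$.
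\end{enumerate}
\end{proposition}

\noindent\textbf{Proof of Claim (1).}
By translation we may assume $\E X_0=0$. By density we may take $f$ tame with $\|f\|_{\Ltwo}=1$. Let $w_r=U_{r,t}f$ and $\mathcal E(r)=\|w_r\|_{\Ltwo}^2$. Then $\mathcal E$ is positive, because Gaussian convolution is injective, and $\mathcal E(r)\to1$ as $r\downarrow t$.

Take $a=e^{-P/2}$ and $\sigma^2=1-a^2$, and let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Then $w_{t+P}=\psi\gamma_\sigma/p_{t+P}$, where
\[
\psi(y)=\E\Big[f(X_t)\exp\Big(\frac{a\langle X_t,y\rangle}{\sigma^2}-\frac{a^2\|X_t\|^2}{2\sigma^2}\Big)\Big].
\]
Jensen's inequality gives $p_{t+P}\geqslant\gamma_\sigma/2$. In the Hermite expansion of $\psi$, the terms of degree at most $K$ vanish. Since $\E\|X_t\|^{2k}\leqslant(Cd)^kk!$, we get
\[
\mathcal E(t+P)\leqslant2\int\psi^2\gamma_\sigma\leqslant2\sum_{k>K}\Big(\frac a\sigma\Big)^{2k}\frac{\E\|X_t\|^{2k}}{k!}\leqslant e^{-K}.
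\]

By~\eqref{eq:duh}, $Dw=\frac12Lw$ for $r>t$. With $\mathcal I=\|\nabla w\|_{\Ltwo}^2$, differentiation along the flow gives
\[
\mathcal E'=-\mathcal I,\qquad \mathcal I'=-\|Lw\|_{\Ltwo}^2-2\E\langle\nabla w,\nabla v\,\nabla w\rangle .
\]
Cauchy--Schwarz gives $\mathcal I^2\leqslant\mathcal E\|Lw\|_{\Ltwo}^2$. Hence the frequency $\phi=\mathcal I/\mathcal E$ satisfies $\phi'\leqslant Ce^{-r}\phi$, and so $\phi(r)\leqslant C\phi(r')$ whenever $r'\leqslant r$. It follows that
\[
K\leqslant\int_t^{t+P}\phi\leqslant\frac{CP}\tau\int_t^{t+\tau}\phi=\frac{CP}\tau\log\frac1{\mathcal E(t+\tau)} .
\]

\noindent\textbf{Proof of Claim (2).}
Use the norms $\NN_r$ of Lemma~\ref{lem:space}(3) with $n=12P$ and $\Gamma=32Pn^2$. Set $\tau=1/(2e\Gamma^3)$. The spectral theorem and that lemma give, for $r\geqslant t$,
\begin{equation}\label{eq:spec}
\|Lg\|_{\Ltwo}\leqslant e\Gamma^3\big(\|g\|_{\Ltwo}+e^{-n}\NN_r(g)\big).
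\end{equation}
For tame $g$, let $g_r$ solve $Dg_r=0$ with $g_t=g$. Define
\[
\mathcal Kg(x)=\E[g_{t+\tau}(X_{t+\tau})\mid X_t=x].
\]
The flow preserves the marginals, so $\|g_r\|_{\Ltwo}=\|g\|_{\Ltwo}$. For $f\perp\mathcal P_K$ we have $\E[f\,\mathcal Kg]=\E[(U_{t+\tau,t}f)\,g_{t+\tau}]$. Since $\tau\geqslant cP^{-9}$, Claim~(1) shows that $\mathcal Kg$ lies within $e^{-4P}\|g\|_{\Ltwo}$ of $\mathcal P_K$.

Differentiate $Dg_r=0$ a total of $i\leqslant2n$ times. For each $1\leqslant j\leqslant i$, the tensor $D\nabla^ig_r$ contains $\binom ij$ contractions of $\nabla^jv$ with $\nabla^{i-j+1}g_r$ over the vector index of $v$. Lemma~\ref{lem:space}(2) gives $\|D\nabla^ig_r\|_{\Ltwo}\leqslant2n\Gamma^{i+1}\NN_r(g_r)$. By Gr\"onwall's inequality, $\NN_r(g_r)\leqslant2\NN_t(g)$ on $[t,t+\tau]$.

The forward semigroup commutes with $\nabla$ up to a factor $e^{-\tau/2}$. Hence $\NN_t(g-\mathcal Kg)\leqslant3\NN_t(g)$. It\^o's formula gives $\mathcal Kg-g=\frac12\int_t^{t+\tau}\E[Lg_r(X_r)\mid X_t]\rmd r$, so by~\eqref{eq:spec},
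\[
\|g-\mathcal Kg\|_{\Ltwo}\leqslant\tfrac14\|g\|_{\Ltwo}+e^{-n}\NN_t(g).
\]

Let $g^{(0)}$ be a coordinate of $s_t$, and let $g^{(j+1)}=g^{(j)}-\mathcal Kg^{(j)}$. We have $\NN_t(g^{(0)})\leqslant\sqrt\kappa$, because $\E s_ts_t^\top=-\E H_t$. By induction,
\[
\|g^{(j)}\|_{\Ltwo}\leqslant\sqrt\kappa\,(4^{-j}+3^je^{-n}).
\]
In the decomposition $g^{(0)}=\sum_{j<4P}\mathcal Kg^{(j)}+g^{(4P)}$, the sum lies within $Ce^{-4P}$ of $\mathcal P_K$ and the remainder has norm at most $Ce^{-4P}$.\qed

\medskip
We now construct the sampler. Call a quantity \emph{moderate} if it is at most $\exp(P^C)$, with $C$ independent of $A_0$. By Markov's inequality, for large $A_0$ all of our moderately many answers have error at most $\sqrt{\varepsilon_{sc}}$, except with probability $e^{-2P}$. In the analysis we replace any other answer by the exact value, at this cost in probability.

\medskip
\noindent\textbf{Computing moments.}
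Suppose that the current state is $x$ at a time $t\in[e^{-P},T]$. Put $\lambda=1/(e^t-1)$ and $y=\lambda e^{t/2}x$. Given $X_t=x$, the density of $X_0$ is proportional to $p_0(z)\exp(\langle y,z\rangle-\lambda\|z\|^2/2)$. Its mean is $e^{t/2}(x+(1-e^{-t})s_t(x))$, and its higher cumulants are the derivatives of this mean in $y$.

Let $\hat z$ be the estimate of the mean obtained from $s_*(t,x)$. Let $\nu$ be the conditional law of $\sqrt{1+\lambda}\,(X_0-\hat z)$. Then $\nu$ satisfies Assumption~\ref{asm:data} with the same $\kappa$.

In one round, query the score at the points $x+h\alpha$, for all multi-indices with $|\alpha|\leqslant2K$. There are at most $(d+1)^{2K}$ of them. By Lemma~\ref{lem:space}(2), forward differences estimate each derivative of $s_t$ of order at most $2K$ with error at most $Mh+(2/h)^{2K}\sqrt{\varepsilon_{sc}}$, where $M$ is moderate. Moments of order at most $2K$ are polynomials in the cumulants, with degree at most $2K$ and moderately many terms. The cumulants of $\nu$ are moderate. So, by choosing first $h$ and then $A_0$, we obtain these moments of $\nu$ to any prescribed inverse-moderate accuracy, uniformly in $x$.

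\medskip
\noindent\textbf{Lowering the noise without further queries.}
Let $\nu_r$ be the forward process started from $\nu$, and let $r_0=\log(1+1/P)$. For $r\in[r_0,T]$, consider the $\Ltwo(\nu_r)$ projection of the score of $\nu_r$ onto $\mathcal P_K^d$. Its normal equations involve only moments of $\nu$ of order at most $2K$, because $\int\pi\,\nabla\log\nu_r\rmd\nu_r=-\int\nabla\pi\rmd\nu_r$.

These equations are stable. Conditionally on its starting point $z$, a sample from $\nu_r$ is $e^{-r/2}z+\sigma Z$ with $Z\sim\gamma$ and $\sigma^2\geqslant1/(2P)$. We have $\|z\|\leqslant C\sqrt d$ with probability at least $1/2$. For such $z$, the monomial coefficients of $\pi\in\mathcal P_K$ are recovered from the Hermite coefficients of $\pi(e^{-r/2}z+\sigma Z)$ by a linear map of moderate norm. Thus the Gram matrix of the monomials has an inverse of moderate norm.

By Proposition~\ref{prop:poly}, we can therefore compute polynomial score estimates with $\Ltwo(\nu_r)$ error at most $2\sqrt d\,e^{-3P}$. Run the reverse SDE with these estimates from $\gamma$ at time $T$ down to time $r_0$. Call the result $W$, and set $W=0$ in case of explosion. Apply Girsanov's theorem up to the exit time of a ball, then Pinsker's inequality, and let the radius grow. This gives
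\[
{\sf TV}(\law(W),\nu_{r_0})\leqslant{\sf TV}(\nu_T,\gamma)+\sqrt{Td}\,e^{-3P}\leqslant e^{-2P}.
\]
Here we used ${\sf KL}(\nu_T\|\gamma)\leqslant e^{-T}{\sf KL}(\nu\|\gamma)\leqslant Cde^{-T}$. The new state is given by
\[
\lambda'=\lambda+P(1+\lambda),\qquad y'=y+(\lambda'-\lambda)\Big(\hat z+\frac{e^{r_0/2}W}{\sqrt{1+\lambda}}\Big).
\]
If $W\sim\nu_{r_0}$, then $y'$ has the law of $y+(\lambda'-\lambda)X_0+\sqrt{\lambda'-\lambda}\,Z$, with $X_0$ drawn from its conditional law. So if $x\sim p_t$, then $y'$ has the law of $\lambda'X_0+\sqrt{\lambda'}Z$. This says that the new state has law $p_{t'}$, where $t'=\log(1+1/\lambda')$.

\medskip
\noindent\textbf{Conclusion.}
Start from $\gamma$ at time $T$ and perform $m=\lceil\sqrt{P/\log P}\,\rceil$ such rounds. Each multiplies $1+\lambda$ by $1+P$. We reach a time $t_*\in[e^{-P},2P^{-m}]$, with a state that can be coupled to equal $x(t_*)$ except with probability $(m+2)e^{-2P}$.

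Now build the grid of Section~\ref{sec:SO} starting at $t_*$, run Picard iteration on all its cells, and project as in Step 3. Here $\log(1/\varrho)\geqslant\frac12m\log P$. By~\eqref{eq:picard}, $\mathcal O(P/(m\log P))=\mathcal O(m)$ rounds suffice. The total failure probability is at most $e^{-P}$, so~\eqref{eq:final} applies.\qed

\subsection{Proof of Theorem~\ref{thm:LB}}

\noindent\textbf{The targets.}
Set
\[
\beta=(\log d)^{A+1},\qquad k=\Big\lfloor\frac16\sqrt{\frac{\log d}{\log\beta}}\Big\rfloor,\qquad n=\lfloor d/k\rfloor,
\]
and, for $1\leqslant j\leqslant k$,
\[
\omega_j=\beta^j,\qquad\alpha_j=\prod_{l\leqslant j}\omega_l^{-3},\qquad N_j=n\alpha_j^2 .
\]
Then $\alpha_k\geqslant d^{-1/12}$, $N_j\geqslant d^{4/5}$ and $\omega_k=d^{o(1)}$.

Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_k$ of $n$ coordinates, and independent uniform signs $\zeta_i$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/40]$ and $1$ on $[1/20,\infty)$. With $\psi_j(u)=\omega_j^3\tanh(u/\omega_j^3)$, define
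\[
g_j(z)=\frac1{n\alpha_j}\sum_{i\in\mathcal B_j}\zeta_i\cos(\omega_jz_i),\qquad
f_j=N_j\,\psi_j(g_j)\prod_{l<j}\chi(g_l).
\]
Let $f=\sum_jf_j$ and $p_0\propto e^f\gamma$.

We have $\|\nabla g_j\|\leqslant\omega_j/\sqrt{N_j}$ and $\|\nabla^2g_j\|_\op\leqslant\alpha_j\omega_j^2/N_j$. The value, gradient and Hessian of $N_j\psi_j(g_j)$ are therefore bounded by $N_j\omega_j^3$, $\sqrt{N_j}\,\omega_j$ and $2/\omega_j$, respectively. For $j\geqslant2$, the gradient and Hessian of $\prod_{l<j}\chi(g_l)$ are bounded by $C\omega_{j-1}/\sqrt{N_{j-1}}$ and $C\omega_{j-1}^2/N_{j-1}$. Since $N_j=N_{j-1}\omega_j^{-6}$, the product rule gives
\begin{equation}\label{eq:f}
\|\nabla^2f\|_\op\leqslant C/\beta,\qquad\|\nabla f\|\leqslant\sqrt d,\qquad\sum_{l>j}|f_l|\leqslant2N_j/\beta^3 .
\end{equation}
The first two bounds also hold for the partial sums $f_{\leqslant j}$. As $\E X_0=\E\nabla f(X_0)$, Assumption~\ref{asm:data} holds for large $d$.

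We call $\omega_jz_i\bmod2\pi$, for $i\in\mathcal B_j$, a \emph{phase}. If $z_i$ is Gaussian with variance $\sigma^2$ and $\sigma^2\omega_j^2\geqslant\beta$, then the Fourier series of the phase shows that its density relative to the uniform law is $1+\mathcal O(e^{-\beta/2})$.

\medskip
\noindent\textbf{True samples are correlated with every block.}
Condition on all coordinates outside $\mathcal B_j$, and suppose that $g_l\geqslant1/20$ for all $l<j$. By~\eqref{eq:f}, the conditional law of block $j$ is the standard Gaussian tilted by $\exp(N_j\psi_j(g_j)+o(N_j))$.

To bound its normalizing constant from below, replace the phases by uniform ones $\theta_i$, which costs a factor of at most $2$. Then use the Gibbs variational principle with the trial density $\prod_i(1+\frac12\alpha_j\zeta_i\cos\theta_i)$. Its relative entropy is at most $n\alpha_j^2/8=N_j/8$. Under it, $g_j$ has mean $1/4$ and variance at most $1/N_j$. So the normalizing constant is at least $\exp(N_j/8-o(N_j))$.

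The set $\{g_j<1/20\}$ has unnormalized mass at most $\exp(N_j/20+o(N_j))$. Summing over the first index at which $g_j<1/20$ gives
\begin{equation}\label{eq:true}
p_0(g_k<1/20)\leqslant\sum_je^{-N_j/20}=o(1).
\end{equation}

\medskip
\noindent\textbf{The estimates.}
For a query $(t,x)$, let $a=e^{-t/2}$, $\sigma^2=1-a^2$ and $Z\sim\mathcal N(ax,\sigma^2I_d)$. By reversibility, $p_t(x)\propto\gamma(x)\,\E e^{f(Z)}$. Write $\langle\cdot\rangle$ for expectation under the law of $Z$ tilted by $e^f$. Then
\[
s_t(x)=-x+a\langle\nabla f\rangle,\qquad
H_t(x)=-I_d+a^2\big(\langle\nabla^2f+\nabla f\nabla f^\top\rangle-\langle\nabla f\rangle\langle\nabla f\rangle^\top\big).
\]
All integrands have norm $\mathcal O(d)$. For $1\leqslant j<k$ we distinguish two cases.

\emph{Case (a): $\sigma^2\omega_{j+1}^2\geqslant\beta$.}
In these formulas, replace all phases in the blocks after $j$ by independent uniform ones. The underlying density changes by a factor $1+\mathcal O(de^{-\beta/2})$, so the answers change by $\mathcal O(d^2e^{-\beta/2})$. Flipping a sign amounts to shifting its phase by $\pi$. Hence the new answers depend only on the signs in blocks $1,\dots,j$.

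\emph{Case (b): $\sigma^2\omega_{j+1}^2<\beta$ and $|\E g_j(Z)|\leqslant1/80$.}
Replace $f$ by $f_{\leqslant j}$. To bound the change, note that $\sigma^2\omega_j^2<1/\beta$. By Gaussian concentration, $g_j(Z)$ is sub-Gaussian around its mean with variance proxy $1/(\beta N_j)$. Both $f$ and $f_{\leqslant j}$ differ from $f_{\leqslant j-1}$ by at most $N_j(|g_j|+1)$, and $f_{\leqslant j-1}$ does not involve block $j$. So under either tilt, the event $\{g_j\geqslant1/40\}$ has probability at most
\[
\frac{\E\big[e^{N_j(|g_j|+1)}\mathbf 1\{g_j\geqslant1/40\}\big]}{\E e^{-N_j(|g_j|+1)}}\leqslant e^{CN_j-c\beta N_j}\leqslant e^{-N_j},
\]
by the Cauchy--Schwarz and Jensen inequalities. On the complementary open set, $f$ and $f_{\leqslant j}$ coincide. The answers therefore change by $\mathcal O(de^{-N_j})$.

Define $s_*(t,x)$ and $H_*(t,x)$ using the least $j$ for which (a) or (b) holds. If there is none, return the exact values. The error is at most $\exp(-\log^Ad)$ everywhere. Whether the least index is at most $j$, and the answer when it is, depend only on the signs in blocks $1,\dots,j$.

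\medskip
\noindent\textbf{One block per round.}
The sampler has at most $k-1$ rounds. Consider a modified run in which a query in round $j$ is answered as above if its least index is at most $j$, and by $0$ otherwise. By induction, the queries of round $j$ in this run are independent of the signs in block $j$.

For each such query, $\E g_j(Z)=(n\alpha_j)^{-1}\sum_{i\in\mathcal B_j}\zeta_ic_i$, where $|c_i|\leqslant1$ and the $c_i$ are determined by the query. By Hoeffding's inequality, this exceeds $1/80$ in absolute value with probability at most $2e^{-cN_j}$. Hence the true and modified runs agree except with probability $2ke^{\sqrt d}e^{-cd^{4/5}}=o(1)$.

The modified output is independent of the signs in block $k$. Another application of Hoeffding's inequality gives $g_k(\vartheta)\leqslant1/40$ with probability $1-o(1)$. By averaging, this holds for some fixed choice of signs. Comparison with~\eqref{eq:true} proves the total variation bound. Finally, $g_k$ is $\omega_k/\sqrt{N_k}$-Lipschitz, so
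\[
\wass_2(\law(\vartheta),p_0)\geqslant(1-o(1))\frac{\sqrt{N_k}}{40\,\omega_k}\geqslant d^{1/3}.\tag*{\qedsymbol}
\]

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:space}}
Let $a=e^{-t/2}$ and $\sigma^2=1-a^2\geqslant\varpi(t)/2$. Let $\mu$ be the law of $X_0$ given $X_t=x$. Tweedie's formulas are
\[
s_t(x)=\frac{a\,\E_\mu z-x}{\sigma^2},\qquad H_t(x)=\frac{a^2}{\sigma^4}\Cov_\mu(z)-\frac{I_d}{\sigma^2}.
\]

(1) The Brascamp--Lieb and Cram\'er--Rao inequalities place the eigenvalues of $\Cov_\mu(z)$ between $(\kappa+a^2/\sigma^2)^{-1}$ and $(\kappa^{-1}+a^2/\sigma^2)^{-1}$. So those of $-H_t$ lie between $(\sigma^2+\kappa a^2)^{-1}$ and $(\sigma^2+a^2/\kappa)^{-1}$, which gives the first two bounds. The moment bound follows from concentration for strongly log-concave laws. The bound on $s_t$ then follows from $\E s_t(X_t)=0$.

(2) Define the Appell tensors $\mathcal A_j(z)=\nabla_y^j\big(e^{\langle y,z\rangle}/\E_\mu e^{\langle y,z\rangle}\big)\big|_{y=0}$. For $j\geqslant1$ they have mean zero under $\mu$. For a symmetric tensor $G$ with slices $G_i$, we have $\partial_i\langle\mathcal A_j,G\rangle=j\langle\mathcal A_{j-1},G_i\rangle$. The law $\mu$ has Poincar\'e constant at most $\sigma^2/a^2$, so induction gives
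\[
\E_\mu\langle\mathcal A_j,G\rangle^2\leqslant(j!)^2(\sigma/a)^{2j}\|G\|^2 .
\]
Now $\nabla_x^j\,\E_\mu\langle w,z\rangle=(a/\sigma^2)^j\Cov_\mu(\langle w,z\rangle,\mathcal A_j)$. By Cauchy--Schwarz,
\[
\|\nabla^j\langle w,s_t\rangle\|\leqslant j!\,\sigma^{-j-1}+\sigma^{-2}\mathbf 1\{j=1\}\leqslant(4j/\varpi)^j .
\]
The bound for $v_t$ follows from its definition.

(3) Bochner's identity gives $\|LG\|_{\Ltwo}^2\leqslant\|\nabla^2G\|_{\Ltwo}^2+\kappa\|\nabla G\|_{\Ltwo}^2$ for tensor fields $G$. For each $1\leqslant j\leqslant i$, the commutator $\nabla^iLg-L\nabla^ig$ contains $\binom ij$ contractions of $\nabla^js_t$ with $\nabla^{i-j+1}g$ over the vector index of $s_t$. We bound them using (2) and the inequality $\binom ij(4j/\varpi)^j\leqslant\Gamma^j$, valid for $i\leqslant2n$. This yields
\[
\Gamma^{-i}\|\nabla^iLg\|_{\Ltwo}\leqslant\big(\Gamma^2+\sqrt\kappa\,\Gamma+2n\Gamma\big)\max_{l\leqslant i+2}\Gamma^{-l}\|\nabla^lg\|_{\Ltwo}.
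\]
The prefactor is at most $\Gamma^3$. Apply this inequality $n$ times.\qed

\subsection{Proof of Lemma~\ref{lem:holder}}
Let $M_1,M_2,M_3$ be random positive semidefinite matrices with $[M_i]_{r_i}\leqslant1$, where $1/r:=\sum_i1/r_i=1-2/q_3$. We claim that
\begin{equation}\label{eq:three}
d^{-1}\,\E\langle F,(M_1\otimes M_2\otimes M_3)F\rangle\leqslant[F]_{q_3}^2 .
\end{equation}
Factors with $r_i=\infty$ can be replaced by the identity, which settles the case $r=\infty$. For the other factors put $\theta_i=r/r_i$, so $\sum_i\theta_i=1$. The factors act on different indices and commute. By the weighted arithmetic--geometric mean inequality, the left side of~\eqref{eq:three} is at most
\[
\sum_i\theta_i\,d^{-1}\,\E\Tr\big(M_i^{1/\theta_i}F_{(i)}F_{(i)}^\top\big).
\]
Since $[M_i^{1/\theta_i}]_r\leqslant1$, H\"older's inequality proves the claim.

Normalize $[A]_{q_1}=[B]_{q_2}=1$, and let $G=(A\otimes B\otimes I_d)F$. By duality, $[G_{(i)}]_q^2$ is the supremum of $d^{-1}\E\Tr(MG_{(i)}G_{(i)}^\top)$ over $M\succcurlyeq0$ with $[M]_{q/(q-2)}\leqslant1$. For $i=1,2,3$, apply~\eqref{eq:three} to the triples
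\[
(A^\top MA,\ B^\top B,\ I_d),\qquad(A^\top A,\ B^\top MB,\ I_d),\qquad(A^\top A,\ B^\top B,\ M).\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:smooth}}
Let $a=e^{-\tau/2}$ and $\sigma^2=1-a^2$. For scalar $f$ we have $\nabla U_{t,r}f=(a/\sigma^2)\Cov(f(X_r),X_r\mid X_t)$. Since $p_r$ is log-concave, $\Cov(X_r\mid X_t)\preccurlyeq(\sigma^2/a^2)I_d$. Hence $\|\nabla U_{t,r}f\|^2\leqslant\sigma^{-2}U_{t,r}(f^2)$. Log-concavity also gives the Bakry--\'Emery inequalities~\cite{BGL}
\[
\|\nabla e^{\tau L}f\|^2\leqslant e^{\tau L}\|\nabla f\|^2,\qquad2\tau\|\nabla e^{\tau L}f\|^2\leqslant e^{\tau L}(f^2).
\]
For a matrix field $f$ and a fixed vector $w$, sum these scalar bounds over the coordinates of $f^\top w$. This gives, for example,
\[
\sum_l(\partial_lU_{t,r}f)(\partial_lU_{t,r}f)^\top\preccurlyeq\sigma^{-2}U_{t,r}(ff^\top).
\]
The same holds with $f^\top$ in place of $f$. The map $M\mapsto\Tr M^{q/2}$ is monotone and convex on positive semidefinite matrices, so~\eqref{eq:grad} follows.

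For~\eqref{eq:div}, write $F^l=(F_{ijl})_{ij}$. Let $\hat B$ be the Brownian motion that drives the reversed process. The It\^o integrals of $F$ against the forward and reversed paths add up to minus the quadratic covariation of $F$ and $X$. The drifts of the two paths add up to $s$. Hence
\[
\int_r^t\dv F(\rho,X_\rho)\rmd\rho=-\sum_l\int_r^tF^l(\rho,X_\rho)\rmd B^l_\rho-\sum_l\int_0^\tau F^l(t-\rho,X_{t-\rho})\rmd\hat B^l_\rho .
\]
Conditional expectation contracts $[\cdot]_q$, so it suffices to bound each of the two martingales.

Let $M$ be the symmetric dilation $\big(\begin{smallmatrix}0&M_0\\M_0^\top&0\end{smallmatrix}\big)$ of either martingale $M_0$, and let $G_l$ be the dilation of $F^l$. Put $\varphi(u)=|u|^q$. In an eigenbasis of $M$, the second derivative of $\Tr\varphi(M)$ in a direction $G$ is
\[
\sum_{i,j}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}\,G_{ij}^2\leqslant\sum_{i,j}\big(\varphi''(\lambda_i)+\varphi''(\lambda_j)\big)G_{ij}^2=2\Tr\big(\varphi''(M)G^2\big).
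\]
The matrix $\sum_lG_l^2$ is block diagonal, with blocks $F_{(1)}F_{(1)}^\top$ and $F_{(2)}F_{(2)}^\top$. By It\^o's formula and H\"older's inequality, $m=d^{-1}\E\Tr|M|^q$ satisfies
\[
m'\leqslant2q^2\,m^{1-2/q}\,([F]'_q)^2 .
\]
Integration gives $m^{2/q}\leqslant4q\tau\sup_\rho([F(\rho)]'_q)^2$.\qed

\subsection{Proof of Lemma~\ref{lem:bern}}
The Fokker--Planck equation converts time derivatives into spatial ones, as in~\cite{YY}:
\[
\partial_ts=\tfrac12(\Delta s+s+Hx)+Hs .
\]
Let $f$ be an entry of $u_k$. By induction on $k$, it is a polynomial of degree at most $k+1$ in the coordinates $x_i$ and the derivatives $\partial^\alpha s_i$ with $|\alpha|\leqslant2k$. Each application of $D$ multiplies the sum of the absolute coefficients by at most $Ckd\,4^k\leqslant e^{CP}$.

Take $n=P^6$ and $\Gamma=16n^2/\varpi(t)$. By Lemma~\ref{lem:space}, for $i\leqslant2n$ the $i$-th derivative of each factor has norm at most $e^{CP^2}(16n/\varpi)^i(1+\|x\|)$. The product rule gives
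\[
\|\nabla^if(x)\|\leqslant e^{CP^3}\,\Gamma^i\,(1+\|x\|)^{P+1}.
\]
Hence $\NN_t(f)$, $\|f\|_{\mathbb L_{4P}}$ and $\|Lf\|_{\mathbb L_{4P}}$ are all at most $e^{CP^3}$.

Let $\pi(r)=\sum_{i<n}r^iL^if/i!$. By Lemma~\ref{lem:space}(3),
\[
\|e^{rL}f-\pi(r)\|_{\Ltwo}\leqslant\NN_t(f)/n!\qquad\text{for }0\leqslant r\leqslant\Gamma^{-3}.
\]
Let $r_1,\dots,r_n$ be the Chebyshev nodes of this interval, with Lagrange basis polynomials $\ell_i$. Since $|\ell_i|\leqslant2$ on the interval, Markov's polynomial inequality gives $\sum_i|\ell_i'(0)|\leqslant4n^3\Gamma^3\leqslant\Omega$. Also $Lf=\pi'(0)=\sum_i\ell_i'(0)\pi(r_i)$. Therefore the function
\[
E=Lf-\sum_i\ell_i'(0)\,e^{r_iL}f
\]
satisfies $\|E\|_{\Ltwo}\leqslant e^{CP^3-n}$ and $\|E\|_{\mathbb L_{4P}}\leqslant e^{CP^3}$. Interpolation gives
\[
\|E\|_{\mathbb L_{2P}}\leqslant e^{CP^3-n/(2P)}\leqslant e^{-P^4}.
\]
The nodes and coefficients are the same for all $d^2$ entries of $u_k$, and each $e^{r_iL}$ contracts $[\cdot]_q$. Summing the errors over the entries proves the lemma.\qed

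\end{document}
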